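# A SHORT PROOF OF THE NONSINGULARITY THEOREM FOR THE SEMISMOOTH REFORMULATION OF QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fischer-Burmeister reformulation of the KKT system of a quasi-variational inequality with smooth data. Facchinei, Kanzow, Karl, and Sagratella proved that its generalized Jacobian at a KKT point contains only nonsingular matrices, provided that the Jacobian of the Lagrangian is nonsingular and the active part of an associated Schur complement is a P-matrix. We give a short proof from the definitions, in which both the index partition and the quoted P-matrix theorem of the original argument are replaced by one use of the multilinearity of the determinant. For a nonsingular Jacobian of the Lagrangian, the same computation yields a necessary and sufficient condition.

**Key Words:** Quasi-variational inequality; Fischer-Burmeister function; Generalized Jacobian; P-matrix; Principal minors.

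## 1 Introduction

Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be of class $C^1$, and let $g:\mathbb{R}^n\times\mathbb{R}^n\to\mathbb{R}^m$ be of class $C^2$ with every $g_i(\cdot,x)$ convex. The *quasi-variational inequality* (QVI) with these data asks for a point $x^*\in K(x^*)$ satisfying

$$F(x^*)^T(y-x^*)\ge 0\quad\forall y\in K(x^*),\qquad\text{where } K(x):=\{y\in\mathbb{R}^n\mid g(y,x)\le 0\}.\tag{1}$$

Local Newton-type methods for QVIs go back to Outrata and co-workers [12, 13]. Later, Facchinei, Kanzow, Karl, and Sagratella [5] wrote the KKT conditions of (1) as a nonsmooth equation $H(z)=0$ and applied the semismooth Newton method [14], globalized as in [3]. Their method converges superlinearly near a solution $z^*$ if all matrices in the generalized Jacobian $\partial H(z^*)$ are nonsingular. Their main result [5, Theorem 3.2] derives this property from two hypotheses: the Jacobian of the Lagrangian is nonsingular, and a certain matrix indexed by the active constraints is a P-matrix. Their results on moving sets, variable right-hand sides, and bilinear constraints are all obtained by checking these hypotheses.

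The proof in [5] starts from a quoted description of $\partial H(z^*)$. For each element of this set, it partitions the constraints and eliminates variables until a P-matrix plus a nonnegative diagonal matrix remains. It then quotes a characterization of P-matrices, for which it refers to Kanzow and Kleinmichel [11].

The underlying linear algebra is classical. Fiedler and Pták [6] characterized P-matrices by a sign condition on vectors. Johnson and Tsatsomeros [10] characterized them by the nonsingularity of all row-wise convex combinations with the identity. The expansion of $\det(M+D)$ in principal minors, for diagonal $D$, can be found in [2], and multilinearity is used for a similar purpose in the theory of interval matrices, see e.g. [8]. For variational inequalities, the closest work is that of Facchinei, Fischer, and Kanzow [4], who relate nonsingularity of the generalized Jacobian to the signs of finitely many determinants and to strong regularity; see also [9].

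Our aim is to prove [5, Theorem 3.2] under exactly its original hypotheses, with fewer steps and without quoting any of these results. The partition in [5] serves to permit a division by coefficients that may vanish. We avoid the division by expanding the determinant first. It is then a nonnegative combination of principal minors, and every minor involving an inactive constraint has weight zero. The expansion is a homogeneous form of the one in [2], and we claim no novelty for it. The contribution is the observation that it makes both the partition and the separate P-matrix theorem unnecessary.

Section 2 introduces $H$ and derives the few facts about $\partial H$ that we need. Section 3 proves the theorem, compares the proof with earlier arguments, and records a sharper statement. Section 4 contains some closing comments.

Notation: $\|\cdot\|$ is the Euclidean norm and $e_i$ is the $i$-th unit vector. We write $JG$ for the Jacobian of a map $G$ and $\nabla G$ for its transpose, with a subscript for partial derivatives. For locally Lipschitz $G$, Clarke's generalized Jacobian $\partial G(z^*)$ is the convex hull of all limits of $JG(z^k)$, where $z^k\to z^*$ through points of differentiability [1]. The $i$-th row of a matrix $M$ is $M_{i\bullet}$, and $M_{SS}$ is the principal submatrix on the index set $S$, with $\det M_{\emptyset\emptyset}:=1$. A P-matrix is a square matrix whose principal minors are all positive.

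## 2 The Semismooth Reformulation

We use the setting of [5]. Put

$$L(x,\lambda):=F(x)+\nabla_yg(x,x)\lambda,\qquad h(x):=g(x,x).$$

Both maps are $C^1$. A *KKT point* of (1) is a triple $z=(x,\lambda,w)\in\mathbb{R}^n\times\mathbb{R}^m\times\mathbb{R}^m$ such that

$$L(x,\lambda)=0,\qquad h(x)+w=0,\qquad \lambda_i\ge0,\ \ w_i\ge0,\ \ \lambda_iw_i=0\quad\forall i=1,\dots,m.$$

Expressing complementarity by the Fischer-Burmeister function [7], we obtain the KKT points as the zeros of

$$H(x,\lambda,w):=\begin{pmatrix}L(x,\lambda)\\ h(x)+w\\ \Phi(\lambda,w)\end{pmatrix},\qquad \Phi_i(\lambda,w):=\|(\lambda_i,w_i)\|-\lambda_i-w_i.$$

For a KKT point $z^*=(x^*,\lambda^*,w^*)$, let $\delta:=\{i\mid w_i^*=0\}$ be the set of active constraints, and abbreviate

$$A:=J_xL(x^*,\lambda^*),\qquad B:=\nabla_yg(x^*,x^*),\qquad C:=Jh(x^*).$$

The following facts are standard. We prove them to keep the argument self-contained.

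**Proposition 2.1** *At a KKT point $z^*$, every $V\in\partial H(z^*)$ has the form*

$$V=\begin{pmatrix}A&B&0\\ C&0&I\\ 0&-\operatorname{diag}(p)&-\operatorname{diag}(q)\end{pmatrix},\tag{2}$$

*where*

$$p_i,q_i\ge0\ \text{ and }\ p_i+q_i>0\quad\forall i,\qquad\quad q_i=0\quad\forall i\notin\delta.\tag{3}$$

**Proof.** The map $H$ is differentiable at $z$ exactly when no pair $(\lambda_i,w_i)$ is zero. In that case $JH(z)$ has the form (2), with the continuous blocks $A,B,C$ evaluated at $z$, and with

$$(p_i,q_i)=(1,1)-\frac{(\lambda_i,w_i)}{\|(\lambda_i,w_i)\|}.\tag{4}$$

This pair lies in the closed unit disc centered at $(1,1)$. For $i\notin\delta$ we have $w_i^*>0=\lambda_i^*$, so $q_i\to0$ as $z\to z^*$. Taking limits and then convex combinations therefore gives matrices (2) with every $(p_i,q_i)$ in the disc and with $q_i=0$ for $i\notin\delta$. The disc lies in the nonnegative quadrant and misses the origin, which proves (3). □

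## 3 Nonsingularity Conditions

We can now prove [5, Theorem 3.2].

**Theorem 3.1** *Let $z^*$ be a KKT point with active set $\delta$. Assume that $A=J_xL(x^*,\lambda^*)$ is nonsingular and that $M_{\delta\delta}$ is a P-matrix, where*

$$M:=CA^{-1}B=Jh(x^*)\,J_xL(x^*,\lambda^*)^{-1}\,\nabla_yg(x^*,x^*).$$

*Then every $V\in\partial H(z^*)$ is nonsingular.*

**Proof.** Write $V$ as in (2). Reading its block rows in order, we see that $(u,v,s)$ lies in its kernel if and only if

$$u=-A^{-1}Bv,\qquad s=Mv,\qquad Nv=0,\quad\text{where } N:=\operatorname{diag}(p)+\operatorname{diag}(q)M.\tag{5}$$

Thus $V$ is nonsingular exactly when $N$ is.

The $i$-th row of $N$ is $p_ie_i^T+q_iM_{i\bullet}$. Expand $\det N$ by linearity in each row. Choosing $M_{i\bullet}$ for $i\in S$ and $e_i^T$ for $i\notin S$ gives a matrix with determinant $\det M_{SS}$, as one sees by expanding along its unit rows. Hence

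$$\det N=\sum_{S\subseteq\{1,\dots,m\}}c_S\det M_{SS},\qquad c_S:=\prod_{i\in S}q_i\prod_{i\notin S}p_i.\tag{6}$$

By (3), the weights $c_S$ are nonnegative, have sum $\prod_i(p_i+q_i)>0$, and vanish unless $S\subseteq\delta$. Since $\det M_{SS}>0$ for all $S\subseteq\delta$, we conclude that $\det N>0$. □

No separate treatment is needed for $\delta=\emptyset$ or for degenerate indices, where $\lambda_i^*=w_i^*=0$.

### 3.1 Comparison with Earlier Arguments

The proof in [5] also uses the form (2) and the elimination of $u$. In our notation, it then needs the following steps:

(a) split the indices into $T:=\{i\mid q_i>0\}$, which depends on $V$, and its complement;

(b) show that $T\subseteq\delta$ and that $v$ vanishes outside $T$;

(c) divide by $q_i$ for $i\in T$ and extract the subsystem with matrix $M_{TT}+\operatorname{diag}(p_i/q_i)_{i\in T}$;

(d) quote that a P-matrix plus a nonnegative diagonal matrix is nonsingular.

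The P-matrix hypothesis does its work in (d), and the standard proof of (d) is an expansion in principal minors. Written out in full, that argument therefore consists of (a)–(c) followed by such an expansion. Ours uses the expansion alone.

One can shorten [5] by quoting other known results, but this only moves the work elsewhere. For instance, (3) and (5) imply that $v$ vanishes outside $\delta$ and that $v_i(Mv)_i\le0$ for all $i$. The theorem of Fiedler and Pták [6], that a P-matrix reverses the sign of no nonzero vector, then gives $v=0$. The usual proof of that theorem, however, restricts to the support of $v$, forms the diagonal matrix of the quotients $-(Mv)_i/v_i$, and applies (d). The restriction, the division, and the expansion all reappear. Likewise, one could pass to the active block and quote [10] or [11], but the quoted statement would then be precisely the nonsingularity of $N_{\delta\delta}$. Formula (6) proves this fact and disposes of the inactive constraints in the same step.

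### 3.2 A Necessary and Sufficient Condition

This subsection is not needed for Theorem 3.1. It shows that (6) also identifies exactly which minors matter. The result is a QVI counterpart of the determinant criterion for variational inequalities in [4].

**Corollary 3.2** *Let $z^*$ be a KKT point at which $A$ is nonsingular, and put $M:=CA^{-1}B$ and $\alpha:=\{i\mid\lambda_i^*>0\}\subseteq\delta$. Then every $V\in\partial H(z^*)$ is nonsingular if and only if the minors*

$$\det M_{SS},\qquad\alpha\subseteq S\subseteq\delta,\tag{7}$$

*are either all positive or all negative.*

**Proof.** Neither (5) nor (6) uses the P-matrix hypothesis. For $i\in\alpha$, formula (4) gives $p_i\to0$ as $z\to z^*$, so $p_i=0$ in every element of $\partial H(z^*)$. Hence $c_S=0$ unless $\alpha\subseteq S\subseteq\delta$, and sufficiency follows from (6).

Conversely, suppose that all elements of $\partial H(z^*)$ are nonsingular. Then $\det N$ is a continuous function of $V$ without zeros on a convex set, so it has constant sign. It remains to show that it takes each of the values (7).

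Fix $\alpha\subseteq S\subseteq\delta$ and $t>0$. Perturb $z^*$ by adding $t$ to $\lambda_i^*$ for $i\in S$ and to $w_i^*$ for $i\notin S$. At the resulting point $H$ is differentiable, and (4) gives $(p_i,q_i)=(0,1)$ for $i\in S$ and $(p_i,q_i)=(1,0)$ for $i\notin S$. Letting $t\downarrow0$, we obtain an element of $\partial H(z^*)$ with $\det N=\det M_{SS}$. □

This condition is strictly weaker than the P-matrix hypothesis. Take $n=m=1$, $F(x)=x-1$, and $g(y,x)=y-2x$. Then $z^*=(0,1,0)$ is a KKT point with $A=1$, $M=-1$, and $\alpha=\delta=\{1\}$. Corollary 3.2 gives nonsingularity, although $M_{\delta\delta}$ is not a P-matrix.

## 4 Final Remarks

We have derived the main theorem of [5] from the definition of the generalized Jacobian, one substitution, and the linearity of the determinant in each row. Since the hypotheses are unchanged, the applications in [5, Sections 3.1–3.3] and the resulting convergence statements carry over as they stand. The Fischer-Burmeister function enters the proof of Theorem 3.1 only through (2) and (3), so the same proof applies to any other reformulation whose Newton matrices have these two properties.
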